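# A Short Proof of the One-Round Convergence Bound for Federated Learning with Gradient Recycling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning with gradient recycling (FL-GR) replaces each missing upload by the last one received from the same device. Its main guarantee, due to Chen, Yi, Liu, and Nallanathan, bounds the expected change of the loss in one round in terms of the average squared staleness of the stored gradients. We give a short, self-contained proof of this theorem with smaller constants. The setting is that of the original derivation: $L$-smooth losses, unbiased stochastic gradients of bounded variance, bounded gradients at the global models, scheduling and channels independent of the mini-batches, and $\lambda$ local steps with learning rate at most $1/(2\lambda L)$. The proof consists of one induction, a triangle inequality, and a completed square. It needs no analysis of the correlation between recycled noise and the current model.**

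***Index Terms*—Convergence analysis, federated learning, gradient staleness, unreliable transmission**

## I. Introduction

In wireless federated learning (FL), the server hears from only some of the devices in each round, because spectrum is scarce and uploads can fail. FL with gradient recycling (FL-GR), studied by Chen *et al.* [1], [2], fills the gaps with stored gradients. The central result of [1] is its Theorem 2, which bounds the cost of this substitution by the average squared staleness. The scheduling and resource allocation algorithm of [1] is designed to minimize that quantity. The apparent obstacle to proving the bound is that a stored gradient has already influenced the current model, so its noise no longer averages out. This paper shows that the obstacle can be bypassed.

### A. Related Works

Averaging stored gradients goes back at least to the incremental aggregated gradient method [3]. Gürbüzbalaban *et al.* [4] analyzed this deterministic method as gradient descent with errors, bounding each error by the distance travelled since the gradient was computed. Our treatment of staleness is their argument [4, Sec. 3.2], carried out in a root-mean-square (RMS) norm. The descent inequality that we use for an arbitrary update direction is also standard; see, e.g., [5, Lemma 2].

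In FL, the latest updates of all devices are averaged by FedLaAvg [6] and by MIFA [7], whose update rule is the one considered here. The analysis in [6] assumes bounded gaps in availability and a bound on the second moment of the stochastic gradients at every point. The non-convex analysis in [7] assumes Lipschitz Hessians, almost surely bounded noise, and bounded staleness. Zheng *et al.* [8] allow delays with bounded second moment, and take the bias and second moment of the local estimators as hypotheses. Other ways of aggregating stored updates are studied in [9]–[11].

The closest counterparts of our local estimate are bounds such as [11, Lemmas 3 and 5], which treat sampling noise and local drift separately under the same learning rate condition. We share with them the standard use of orthogonality between successive noise terms. These works establish different statements, and we know of no proof of [1, Theorem 2] other than that of its authors.

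### B. Motivations and Contributions

The proof in [1, Appendices A–C] first solves a geometric recursion for the squared local drift. A second lemma bounds the squared distance between global models. The loss increment is then split into three terms, each of which is split again. Our approach follows a single quantity: the RMS distance between a normalized upload and the true local gradient. The contributions are as follows:

- We bound the sampling noise and the local drift of an upload together, by one induction with a linear bound.
- We deduce [1, Theorem 2] for every number of local steps, every staleness, and the whole stated range of learning rates. The constants improve, and devices that have not yet delivered a gradient are covered. No lemma of [1] or of the other cited works is assumed.
- We make explicit two probabilistic conventions on which the original derivation relies, and show by example that the theorem fails if either is dropped.

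### C. Organization and Notations

Section II describes the model, Section III states the results, and Section IV concludes. The complete proof occupies Appendices A and B, and Appendix C contains the example. Table I lists the notation, which follows [1] where possible.

**TABLE I. Notation Summary**

| Notation | Definition |
|---|---|
| $K$; $F_k$; $F$ | Number of devices; local loss; global loss |
| $\eta$; $\lambda$; $\tilde\eta$ | Learning rate; number of local steps; $\tilde\eta=\lambda\eta$ |
| $\boldsymbol w_t$; $\boldsymbol w_{k,t}^{(l)}$ | Global model; local model after $l$ steps |
| $\tilde{\boldsymbol g}_{k,t}$; $\boldsymbol G_{k,t}$; $\tau_{k,t}$ | Upload; stored gradient; its staleness |
| $\alpha_{k,t}$; $s_{k,t}$; $z_{k,t}^{(m)}$ | Indicators of scheduling, success, and use of resource block $m$ |

## II. System Model and Learning Mechanism

This section recalls the parts of the model in [1] that enter the theorem.

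### A. Federated Learning System

A server and $K$ devices seek to minimize $F=\frac1K\sum_{k=1}^K F_k$. Here $F_k$ is the average of a sample loss over the dataset of device $k$, and it need not be convex. We write $\tilde\nabla F_k$ for a gradient computed on a freshly drawn mini-batch.

### B. FL with Gradient Recycling

Training starts from a model $\boldsymbol w_0$ and empty storage $\boldsymbol G_{k,-1}=\boldsymbol 0$. The staleness counters start from any integers $\tau_{k,-1}\ge0$. Round $t\ge0$ has four steps.

- **Step 1 (Global model broadcast):** The scheduled devices, marked by $\alpha_{k,t}=1$, receive $\boldsymbol w_t$. All others have $\alpha_{k,t}=0$.
- **Step 2 (Local model training):** Starting from $\boldsymbol w_{k,t}^{(0)}=\boldsymbol w_t$, a scheduled device computes
$$\boldsymbol w_{k,t}^{(l+1)}=\boldsymbol w_{k,t}^{(l)}-\eta\tilde\nabla F_k(\boldsymbol w_{k,t}^{(l)}),\qquad 0\le l<\lambda. \tag{1}$$
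- **Step 3 (Local gradient uploading):** The device sends $\tilde{\boldsymbol g}_{k,t}=\sum_{l=0}^{\lambda-1}\tilde\nabla F_k(\boldsymbol w_{k,t}^{(l)})$. We set $s_{k,t}=1$ if this vector arrives and $s_{k,t}=0$ otherwise.
- **Step 4 (Global model update):** The server sets
$$(\boldsymbol G_{k,t},\tau_{k,t})=\begin{cases}(\tilde{\boldsymbol g}_{k,t},\,0),&\text{if }\alpha_{k,t}s_{k,t}=1,\\(\boldsymbol G_{k,t-1},\,\tau_{k,t-1}+1),&\text{otherwise,}\end{cases}\tag{2}$$
$$\boldsymbol w_{t+1}=\boldsymbol w_t-\frac{\eta}{K}\sum_{k=1}^K\boldsymbol G_{k,t}.\tag{3}$$

*Remark 1.* In the memory-friendly implementation [1], [7], the server keeps only a vector $\bar{\boldsymbol G}_t$, which starts at zero and receives the increments $\frac1K\sum_k(\boldsymbol G_{k,t}-\boldsymbol G_{k,t-1})$. These telescope to $\bar{\boldsymbol G}_t=\frac1K\sum_k\boldsymbol G_{k,t}$. This is the equivalence in [1, Theorem 1], so it suffices to analyze (3).

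### C. Successful Transmission Probability

A device uses at most one of $M$ resource blocks, and $z_{k,t}^{(m)}\in\{0,1\}$ records whether it uses block $m$. Its upload arrives when the signal-to-interference-plus-noise ratio (SINR) on that block reaches a threshold $\gamma_{\rm th}$.

We refer to the scheduling, allocation, and power decisions, together with the outcomes $s_{k,t}$, as the *network variables*. As in the derivation in [1], they are independent of the mini-batches. Decisions may depend on channel parameters and on earlier outcomes, as those of [1, Algorithm 2] do.

In a statement about round $t$, the decisions up to round $t$ and the outcomes up to round $t-1$ are given, while $\mathbb E$ and $\Pr$ refer to all remaining randomness. Thus
$$\mathbb E[s_{k,t}]=\sum_{m=1}^M z_{k,t}^{(m)}\Pr\big(\mathrm{SINR}_{k,t}^{(m)}\ge\gamma_{\rm th}\big).\tag{4}$$
The staleness cost minimized in [1] is
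$$\mathcal R_t=\frac1K\sum_{k=1}^K(\tau_{k,t-1}+1)^2\Big(1-\alpha_{k,t}\sum_{m=1}^M z_{k,t}^{(m)}\Pr\big(\mathrm{SINR}_{k,t}^{(m)}\ge\gamma_{\rm th}\big)\Big).\tag{5}$$

## III. Convergence Analysis

### A. Assumptions and Main Results

We work in the model of Section II under the three assumptions of [1], stated in the form in which its proof uses them.

*Assumption 1.* Each $F_k$ is $L$-smooth, i.e., $\nabla F_k$ is $L$-Lipschitz.

*Assumption 2.* Given all earlier mini-batches, each stochastic gradient in (1) has mean $\nabla F_k(\boldsymbol w_{k,t}^{(l)})$, and its mean squared distance from this mean is at most $\sigma^2$.

*Assumption 3.* The global models satisfy $\|\nabla F_k(\boldsymbol w_t)\|\le G$ for all $k$ and $t$.

Assumption 1 yields the usual inequality $F(\boldsymbol v)\le F(\boldsymbol w)+\langle\nabla F(\boldsymbol w),\boldsymbol v-\boldsymbol w\rangle+\frac L2\|\boldsymbol v-\boldsymbol w\|^2$. Chen *et al.* display this inequality for each $F_k$, and use the Lipschitz property in each of their Appendices A–C. Assumption 3 places no bound on the gradients at the intermediate local models.

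Let $\|\boldsymbol X\|_{\rm r}$ denote the square root of the mean of $\|\boldsymbol X\|^2$ over all mini-batches, with every network variable held fixed. This is an $L^2$ norm, so it obeys the triangle inequality. Define
$$\epsilon=\sqrt{\sigma^2+\frac{\lambda-1}{2\lambda}G^2}.\tag{6}$$
Our only lemma says that an upload, divided by $\lambda$, is within $\epsilon$ of the gradient at the model from which it was computed.

**Lemma 1.** *Under Assumptions 1–3 and $0<\eta\le\frac1{2\lambda L}$, every device $k$ scheduled in round $t$ satisfies*
$$\Big\|\frac1\lambda\tilde{\boldsymbol g}_{k,t}-\nabla F_k(\boldsymbol w_t)\Big\|_{\rm r}\le\epsilon.\tag{7}$$

*Proof.* See Appendix A. □

The one-round bound follows directly from this estimate.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that the network variables are independent of the mini-batches, and that $0<\eta\le\frac1{2\lambda L}$. Then, for every $t\ge0$,*
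$$\mathbb E[F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)]\le-\frac{\tilde\eta}2\mathbb E\|\nabla F(\boldsymbol w_t)\|^2+\frac{\tilde\eta}{2}\epsilon^2+\tilde\eta(G^2+\sigma^2)\mathcal R_t.\tag{8}$$
*In particular, the bound of [1, Theorem 2] holds:*
$$\mathbb E[F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)]\le\Big(-\frac{\tilde\eta}2+3L\tilde\eta\Big)\mathbb E\|\nabla F(\boldsymbol w_t)\|^2+c_1+c\,\mathcal R_t,\tag{9}$$
*where*
$$\begin{aligned}
c_1&=\frac{(\tilde\eta+3\tilde\eta L)(\lambda-1)}{\lambda}\Big(2G^2+\frac{\sigma^2}\lambda\Big)+\frac{(\tilde\eta+1)\sigma^2}2,\\
c&=\frac98(\tilde\eta+1)\Big[\Big(1+\frac{2(\lambda-1)}\lambda\Big)G^2+\Big(1+\frac{\lambda-1}{\lambda^2}\Big)\sigma^2\Big].
\end{aligned}$$

*Proof.* See Appendix B. □

The gradient term in (8) has a negative coefficient for every $L$, whereas that in (9) has one only for $L<1/6$. Both bounds depend on the decisions of round $t$ through $\mathcal R_t$, so they lead to the same scheduling objective. Summation gives a bound over $T$ rounds.

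**Corollary 1.** *Under the hypotheses of Theorem 1, and with expectations taken over all randomness,*
$$\mathbb E[F(\boldsymbol w_T)]+\frac{\tilde\eta}2\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\le F(\boldsymbol w_0)+\frac{\tilde\eta T}2\epsilon^2+\tilde\eta(G^2+\sigma^2)\sum_{t=0}^{T-1}\mathbb E[\mathcal R_t].\tag{10}$$

*Proof.* Average (8) over the network variables and sum over $t$. □

We do not claim the geometric contraction that [1, Corollary 1] asserts when $L<1/6$, since it needs a further hypothesis. Indeed, if $K=1$, $\sigma=G=0$, and $\boldsymbol w_0$ is a non-optimal stationary point, then the optimality gap never decreases.

### B. Comparison with the Original Analysis

*Remark 2.* The original proof takes the expectation of an inner product between $\nabla F(\boldsymbol w_t)$ and recycled noise, and must therefore control their correlation. We complete the square for each realization before taking expectations, so this term never arises. We also add RMS errors before squaring, which removes the repeated splitting of squared norms. As a result, the five displays (11)–(15) replace the eighteen numbered displays of [1, Appendices A–C]. In addition, the original proof replaces $L\tilde\eta^2/2$ by $L\tilde\eta/2$, which is justified for $\tilde\eta\le1$. Our proof has no such restriction.

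*Remark 3.* Two conventions are left implicit in [1]. First, the term $\|\nabla F(\boldsymbol w_t)\|^2$ is printed without an expectation, although the proof averages over the earlier mini-batches that determine $\boldsymbol w_t$. Second, the proof applies its noise and drift estimates at round $t-\tau_{k,t}$ as at a fixed round, which treats the schedule as independent of the mini-batches. Appendix C shows that neither convention can simply be dropped: (9) can fail conditionally on $\boldsymbol w_t$, and it can fail for a scheduler that inspects the gradients.

## IV. Conclusion

We have proved the one-round convergence bound of FL-GR in its original setting, with smaller constants. A normalized upload starts within $\epsilon$ of the true gradient in RMS norm, and this bound grows by $(G+\epsilon)/2$ per round of storage. The squared staleness in the theorem is the square of this linear growth.

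## Appendix

### A. Proof of Lemma 1

Write $\boldsymbol w^{(i)}=\boldsymbol w_{k,t}^{(i)}$ and $\boldsymbol\xi_i=\tilde\nabla F_k(\boldsymbol w^{(i)})-\nabla F_k(\boldsymbol w^{(i)})$. Let $\boldsymbol S_l=\sum_{i=0}^{l-1}\big(\tilde\nabla F_k(\boldsymbol w^{(i)})-\nabla F_k(\boldsymbol w_t)\big)$. We show by induction that $\|\boldsymbol S_l\|_{\rm r}\le l\epsilon$ for $0\le l\le\lambda$. The case $l=0$ is trivial, and the case $l=\lambda$ is (7).

Let $1\le l\le\lambda$, and assume the claim for all $i<l$. By (1), $\boldsymbol w^{(i)}-\boldsymbol w_t=-\eta\big(i\nabla F_k(\boldsymbol w_t)+\boldsymbol S_i\big)$, so $\|\boldsymbol w^{(i)}-\boldsymbol w_t\|_{\rm r}\le\eta i(G+\epsilon)$ for $i<l$. Hence
$$\begin{aligned}
\|\boldsymbol S_l\|_{\rm r}
&\overset{(a)}\le\Big\|\sum_{i=0}^{l-1}\boldsymbol\xi_i\Big\|_{\rm r}+L\sum_{i=0}^{l-1}\|\boldsymbol w^{(i)}-\boldsymbol w_t\|_{\rm r}\\
&\overset{(b)}\le\sigma\sqrt l+\eta L\frac{l(l-1)}2(G+\epsilon)\\
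&\overset{(c)}\le\sigma+(l-1)\frac{2\sigma+G+\epsilon}4\overset{(d)}\le l\epsilon.
\end{aligned}\tag{11}$$
Here (a) uses the triangle inequality and Assumption 1. Step (b) uses that the $\boldsymbol\xi_i$ are martingale differences by Assumption 2, and are therefore orthogonal in $L^2$. Step (c) uses $\sqrt l\le1+\frac{l-1}2$ and $\eta Ll\le\frac12$.

For (d), we always have $\sigma\le\epsilon$, which settles $l=1$. If $l\ge2$, then $\lambda\ge2$ and $(2\sigma+G)^2\le8\sigma^2+2G^2\le8\epsilon^2$, so $2\sigma+G\le3\epsilon$. □

### B. Proof of Theorem 1

Fix the network variables. Put $\boldsymbol u_{k,j}=\boldsymbol G_{k,j}/\lambda$ and $\boldsymbol d_j=\frac1K\sum_k\boldsymbol u_{k,j}$, so that $\boldsymbol w_{j+1}=\boldsymbol w_j-\tilde\eta\boldsymbol d_j$. Each $\boldsymbol u_{k,j}$ is either zero or an upload divided by $\lambda$. Lemma 1 and Assumption 3 therefore give $\|\boldsymbol d_j\|_{\rm r}\le G+\epsilon$ for every $j$.

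Consider a device $k$, and write $\tau=\tau_{k,t}$. If it has delivered a gradient by round $t$, then $\boldsymbol u_{k,t}=\tilde{\boldsymbol g}_{k,t-\tau}/\lambda$. By Lemma 1, Assumption 1, and $L\tilde\eta\le\frac12$,
$$\|\boldsymbol u_{k,t}-\nabla F_k(\boldsymbol w_t)\|_{\rm r}\le\epsilon+L\|\boldsymbol w_t-\boldsymbol w_{t-\tau}\|_{\rm r}\le\epsilon+\frac\tau2(G+\epsilon).\tag{12}$$
Squaring gives
$$\begin{aligned}
\|\boldsymbol u_{k,t}-\nabla F_k(\boldsymbol w_t)\|_{\rm r}^2
&\overset{(a)}\le\epsilon^2+\frac{\tau^2}4(G^2+6G\epsilon+5\epsilon^2)\\
&\overset{(b)}\le\epsilon^2+\tau^2(G^2+2\epsilon^2)\overset{(c)}\le\epsilon^2+2\tau^2(G^2+\sigma^2),
\end{aligned}\tag{13}$$
where (a) uses $\tau\le\tau^2$ for the integer $\tau$, (b) uses $2G\epsilon\le G^2+\epsilon^2$, and (c) follows from (6). If the device has delivered nothing, then $\boldsymbol u_{k,t}=\boldsymbol 0$ and $\tau\ge1$. The left side of (13) is then at most $G^2$, so the final bound still holds.

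Next, every realization satisfies
$$\begin{aligned}
F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)
&\overset{(a)}\le-\tilde\eta\langle\nabla F(\boldsymbol w_t),\boldsymbol d_t\rangle+\frac{\tilde\eta}2\|\boldsymbol d_t\|^2\\
&=-\frac{\tilde\eta}2\|\nabla F(\boldsymbol w_t)\|^2+\frac{\tilde\eta}2\|\boldsymbol d_t-\nabla F(\boldsymbol w_t)\|^2\\
&\overset{(b)}\le-\frac{\tilde\eta}2\|\nabla F(\boldsymbol w_t)\|^2+\frac{\tilde\eta}{2K}\sum_{k=1}^K\|\boldsymbol u_{k,t}-\nabla F_k(\boldsymbol w_t)\|^2,
\end{aligned}\tag{14}$$
where (a) uses smoothness and $L\tilde\eta\le1$, and (b) uses convexity of the squared norm.

Average (14) over the mini-batches and insert (13). Then average over the network variables that are not given in round $t$. By (2), (4), and (5),
$$\frac1K\sum_{k=1}^K\mathbb E[\tau_{k,t}^2]=\frac1K\sum_{k=1}^K(\tau_{k,t-1}+1)^2\big(1-\alpha_{k,t}\mathbb E[s_{k,t}]\big)=\mathcal R_t,\tag{15}$$
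which proves (8).

Finally, (9) follows term by term, because $3L\tilde\eta\ge0$, $\frac{\tilde\eta}2\epsilon^2=\frac{\tilde\eta(\lambda-1)}{4\lambda}G^2+\frac{\tilde\eta}2\sigma^2\le c_1$, and $\tilde\eta(G^2+\sigma^2)\le c$. □

*Remark 4.* The pseudocode in [1, Algorithm 1] departs from (3) by leaving the model unchanged when no upload arrives. The proof covers this variant as well. In such a round $j$, define $\boldsymbol u_{k,j}=\boldsymbol 0$ for all $k$. Every $\tau_{k,j}$ is then at least one, so the zero case treated after (13) applies.

### C. Example for Remark 3

This example is not used in the proof of Theorem 1. Take $K=\lambda=L=1$, $\eta=\frac12$, $w_0=0$, mini-batches of size one, and an uplink that never fails. For an integer $n\ge7$, let
$$F(w)=\int_0^{|w|}\operatorname{dist}\Big(v,\frac n2\mathbb Z\Big)\,dv.$$
The derivative $F'$ is $1$-Lipschitz and vanishes on $\frac n2\mathbb Z$, and $F(jn/2)=|j|n^2/16$ for every integer $j$.

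Use the sample loss $F(w)+xw$ on a dataset of $2n^2$ values of $x$. One value is $n$, one is $-n$, and the rest are zero. All global models lie in $\frac n2\mathbb Z$, so Assumptions 1–3 hold with $\sigma=1$ and $G=0$. The constants in (9) are $c_1=\frac34$ and $c=\frac{27}{16}$.

*1) Conditioning on the current model:* Schedule the device in round $0$ only. On the event $w_1\ne0$, recycling gives $w_2=2w_1$. Hence $F(w_2)-F(w_1)=n^2/16$, which exceeds $c_1+c\,\mathcal R_1=39/16$.

*2) Gradient-dependent scheduling:* Schedule the device until it delivers a nonzero gradient, and never afterwards. The loss increases by $n^2/16$ in round $t$ if a nonzero sample has been drawn by that round, and is unchanged otherwise. Averaging over all randomness,
$$\mathbb E[F(w_{t+1})-F(w_t)]=\frac{n^2}{16}\Big(1-(1-n^{-2})^{t+1}\Big)\longrightarrow\frac{t+1}{16}\qquad(n\to\infty).$$
On the other hand, $\mathcal R_t\le t^2$, and $\mathcal R_t\ne0$ has probability at most $t/n^2$. The mean of the right side of (9) therefore tends to $\frac34$. For $t=12$ and large $n$, (9) fails even on average.
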